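# One Polynomial Suffices for Nearly Time-Optimal Reach-While-Stay Control of Analytic Switched Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ravanbakhsh and Sankaranarayanan turn a polynomial control Lyapunov function (CLF) into a switching controller that enforces a reach-while-stay (RWS) property with a minimum dwell time. Some solvable RWS problems have no CLF. Their switching rule, however, makes sense for every polynomial: where no mode decreases the polynomial fast enough, the current mode is kept. We ask what the rule can achieve with this freedom.

Assume that the modes are real analytic, and that every initial state can be steered to the interior of the goal through the interior of the safe set. We prove that for every continuous deadline above the minimum time, there is a single polynomial for which the rule, switching to a steepest mode, reaches the goal safely before the deadline. The initial mode is arbitrary if it has finitely many equilibria in the initial set. Otherwise its initial speed must be at least a prescribed positive threshold. We also give exists-forall constraints from which counterexample guided synthesis, with growing degree and an exact solver, finds a correct controller under the same assumptions. No bound on the degree is obtained.

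## I. Introduction

In this paper, we determine the expressive power of the switching rule introduced in [1] for reach-while-stay properties. The plant has finitely many modes, and the controller must bring each state of an initial set $I$ to a goal $G$ without leaving a safe set $S$. The method of [1] uses counterexample guided inductive synthesis (CEGIS) to find a polynomial $V$ that some mode decreases at every point of $S\setminus G$. The controller changes mode when $V$ stops falling quickly and a better mode is available.

This method is incomplete at every degree. If one initial state must go left and another must go right, a state between them can be a counterexample to the decrease condition. Even when a CLF exists, it can force long detours. The usual remedies give up the single smooth function in favor of a nonsmooth function or a family of functions.

The controller of [1] still does something at a counterexample: it keeps its mode and coasts. This suggests a question. *Which RWS problems does this controller solve, and how quickly, if we allow the polynomials that CEGIS rejects?* We show that for analytic plants it solves all strictly winnable ones in nearly minimum time, subject to a restriction on initial modes that are almost at rest.

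Our contributions are as follows. (A) We prove this completeness and near-optimality result (Theorem 1). (B) We show that the polynomial can be taken to be a CLF on a sublevel set that the initial mode reaches in an arbitrarily short time. (C) We give constraints, in the format of [1], on which CEGIS with an exact solver and growing degree succeeds for every strictly winnable problem (Theorem 2). (D) We show by examples that neither analyticity nor the restriction on the initial mode can be removed from Theorem 1.

### A. Related Work

*Smooth certificates:* CLFs go back to Artstein [3]. Their existence is tied to continuous or robust feedback, and is therefore subject to topological obstructions [4], [5]. The converse theorem of Meng et al. [6] for reach-avoid-stay control assumes that a Lipschitz feedback already solves the problem. We assume only open-loop solvability. Rifford [7] constructs smooth feedbacks that stabilize from almost every state. That property would not be enough here, since a null set can contain whole trajectories of the initial mode.

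*Discontinuous and hybrid controllers:* Complete classes of controllers are known for stabilization. They include sampled discontinuous feedback [8], patchy feedback [9], and hybrid feedback built from patchy CLFs [10]. The closest result is that of Ancona and Bressan [11], who construct nearly time-optimal patchy feedbacks for general smooth systems. They approximate the value function by a minimum of quadratics, and the number of pieces and patches depends on the problem and the accuracy. For analytic switched plants, we obtain near-optimality under a state constraint from one polynomial and a fixed rule.

Our first step, Lemma 3, is an analogue of their approximation. Lemma 6 follows the idea of attaching tubes or funnels to a region already won [9], [12]. The idea of escaping the bad set of a smooth feedback along a second vector field appears, for fully actuated systems, in the "steady breeze" of Montgomery and Sanfelice [13]. In our setting the second field is a given mode and cannot be designed.

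*CEGIS:* We use the dwell time argument and the termination theorem of [1]. Later work by the same authors combines a Lyapunov-like function with barrier conditions and composes several RWS problems [2].

## II. Preliminaries

Smooth means $C^\infty$. For a vector field $X$ and a function $h$, we write $Xh=\nabla h\cdot X$. The local flow of $X$ is $\phi_X^t$. An *arc* of $X$ is a trajectory over a compact time interval.

*System Model:* The plant has a finite set $Q$ of modes. Mode $q$ has dynamics $\dot x=f_q(x)$, where $f_q$ is a real-analytic vector field on $\mathbb R^n$. This includes the polynomial plants of [1]. We write $\dot V_q=f_qV$ and $\phi_q^t=\phi_{f_q}^t$.

*Specification:* The sets $I,G,S$ are compact, and $I$ is a nonempty subset of $S$. Put
$$\Omega=\operatorname{int}S,\qquad \Gamma=\operatorname{int}(G\cap S).$$

**Definition 1 (Minimum Time).** $T^*(x)$ is the infimum of the durations of trajectories that have finitely many switches, start at $x$, lie in $\Omega$ and end in $\Gamma$. The problem is *strictly winnable* if $T^*<\infty$ on $I$. A *deadline* is a continuous function $\Theta:I\to\mathbb R$ with $\Theta>T^*$.

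Strict winnability excludes only boundary effects. If some non-Zeno controller enforces RWS, the problem becomes strictly winnable once $G$ and $S$ are replaced by any compact neighborhoods.

The function $T^*$ is upper semicontinuous, because a switching signal that works from $x$ also works from nearby states. For a strictly winnable problem, every constant above $\max_I T^*$ is thus a deadline. If $T^*$ is continuous on $I$, then $T^*+\varepsilon$ is a deadline for every $\varepsilon>0$.

**Definition 2 (Initial Conditions).** Fix $\rho>0$. If $f_q$ has finitely many zeros in $I$, let $I_q=I$. Otherwise let $I_q=\{x\in I: \|f_q(x)\|\ge\rho\}$.

For a strictly winnable problem, some mode is nonzero at each point of the compact set $I\setminus\Gamma$. The sets $I_q$ therefore cover $I\setminus\Gamma$ when $\rho$ is small.

## III. Lyapunov Functions and Switching

### A. Control Lyapunov Function

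We scale the decrease rate of [1] to $1$. A CLF for $(I,G,S)$ is then a polynomial $V$ such that, for some $\beta$,
$$V>\beta \text{ on }\partial S\setminus G,\qquad V<\beta\text{ on }I\setminus G,\qquad \min_q\dot V_q<-1\text{ on }S\setminus G. \tag{1}$$

*Non-Zeno Switching Strategy:* For an arbitrary polynomial $V$ and a constant $\lambda>1$, let
$$\mathsf{ctrl}(q,x)=\begin{cases}\hat q&\text{if } x\in S\setminus G,\ \ \dot V_q(x)\ge-1/\lambda,\ \ \dot V_{\hat q}(x)\le-1,\\ q&\text{otherwise,}\end{cases}\tag{2}$$
where $\hat q$ is any mode that minimizes $\dot V_{\hat q}(x)$.

This is the rule [1, Eq. (3)] with two conventions. We choose a steepest successor, where [1] leaves the choice free. We also write $\le-1$ instead of $<-1$, so that a coasting trace has a first switching instant. A trace switches as soon as the first case applies, possibly at time $0$. We follow it until it first meets $G$.

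The dwell time argument of [1, Theorem 1] does not need (1). Between consecutive switches, $\dot V_q$ must rise from at most $-1$ to $-1/\lambda$. Inside $S$ this takes time at least
$$\delta=\frac{1-1/\lambda}{1+\max_q\max_S|f_qf_qV|}.$$

### B. Completeness and Near-Optimality

**Theorem 1.** *Let the plant be analytic and the problem strictly winnable. Let $\Theta$ be a deadline, let $\beta=\max_I\Theta$, and let $\rho,\tau>0$. There are a polynomial $V$ and a constant $\lambda>1$ with the following properties, where $W=\{x\in S:V(x)\le\beta\}$.*

1. *$V>0$ on $S$, $V>\beta$ on $\partial S$, and $\min_q\dot V_q<-1$ on $W\setminus\Gamma$.*
2. *For every $q$ and $x\in I_q$, the trajectory of $f_q$ from $x$ reaches $\{V<\beta\}$ by time $\tau$ without leaving $\Omega$.*
3. *Every trace of (2) that starts in a mode $q$ at a state $x\in I_q$ stays in $\Omega$ until it reaches $G$, and reaches $G$ before time $\Theta(x)$. Its switches are at least $\delta$ apart.*

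By the first property, $V$ is a CLF for the safe set $W$ and any compact initial set in $W\cap\{V<\beta\}$. In general $W$ cannot contain $I$. The second property says that its gaps are short in the direction of every permitted initial mode.

The proof is in the appendix. Its main step enlarges a certified region by attaching arcs to it. An arc can fail to attach if it starts on the boundary of the region or grazes it, and in a continuous family of arcs such failures may be unavoidable. We therefore give each initial state many routes to the goal, which leave its coasting trajectory at different times.

Failures at distinct points are independent conditions of codimension one. After a generic perturbation, an initial state in $\mathbb R^n$ thus loses at most $n$ routes per attachment. If each route has $N$ arcs, then one of $nN+1$ routes survives. A surviving route may be diverted onto others, but this costs no time, because all routes descend one fixed nonsmooth function at unit rate.

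## IV. Synthesizing the Polynomial

### A. Searching for a Certificate

We now seek a correct controller without imposing a deadline. Shift the level $\beta$ to $0$, and introduce a polynomial $B_q$ for each mode to certify coasting. The controller does not use the $B_q$. Require, for all $q$,
$$\begin{aligned}
&(\forall x\in\partial S)&& V>0\ \wedge\ B_q>0,\\
&(\forall x\in S\setminus\Gamma)&& V>0\ \vee\ \textstyle\bigvee_p\dot V_p<0,\\
&(\forall x\in I_q)&& B_q<0,\\
&(\forall x\in S)&& B_q>0\ \vee\ V<0\ \vee\ f_qB_q<0.
\end{aligned}\tag{3}$$
These are disjunctions of strict inequalities over compact regions, linear in the unknown coefficients. They have the form [1, Eq. (4)].

Recall the CEGIS procedure of [1] with margin $\epsilon_T>0$. When a candidate violates a clause at a witness $x$, it discards the coefficient vectors that fail the constraints at $x$ with margin $\epsilon_T$. By [1, Theorem 3], each step discards a ball of fixed radius around the candidate. The procedure therefore terminates on a compact coefficient set.

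**Theorem 2.** *Let the plant be analytic, and let $\rho>0$.*

1. *Given a solution of (3), put $W=\{x\in S:V\le0\}$, and multiply $V$ by a positive constant so that $\min_q\dot V_q<-1$ on $W\setminus\Gamma$. For any $\lambda>1$, rule (2) with $W$ in place of $S$ enforces RWS from every $(q,x)$ with $x\in I_q$, with a minimum dwell time.*
2. *If the problem is strictly winnable, then (3) has a polynomial solution. Moreover, run CEGIS for $k=1,2,\dots$ with degree at most $k$, coefficients in $[-1,1]$, margin $1/k$ and an exact witness search. Then one of the runs returns a solution.*

### B. Complexity and Incompleteness

Exact witness search is available by quantifier elimination when the modes are polynomial and the sets are semialgebraic, all with rational coefficients. Theorem 2 then gives a procedure that halts on every strictly winnable problem. It need not halt on other problems. Our proof uses compactness and polynomial approximation, so it gives no a priori bound on the degree, the dwell time or the running time.

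## V. Examples and Discussion

*No CLF exists:* Let $f_\pm(x)=x\pm1$, $I=[-1,1]$, $G=\{2\le|x|\le4\}$ and $S=[-5,5]$. A CLF would have $V'(1)<0<V'(-1)$. It would then have a critical point in $I$, where no mode decreases it.

Nevertheless, rule (2) with $V=-2x^2$ wins from every initial state and mode. It coasts on $|x|<(\sqrt2-1)/2$, which both modes leave, and elsewhere it drives $|x|$ upward.

*CLFs can be slow:* Let $f_\pm=\pm1$, $I=[-1,1]$, $G=\{1\le|x|\le2\}$ and $S=[-3,3]$. Every CLF is monotone on $I$, so it sends all of $(-1,1)$ to the same side. States arbitrarily close to the goal then need time close to $2$. Theorem 1 gives time below $1-|x|+\varepsilon$.

*Initial modes at rest:* Add the mode $f_0=0$ to the first example. To win from $(0,x)$ for all $x\in I$, rule (2) must switch at every such $x$. This requires $\min_q\dot V_q\le-1$ on $I$, which the same argument rules out. Thus $I_q$ cannot always be replaced by $I$.

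*Analyticity:* Let $a\ge0$ be smooth, supported in $[0,1]$, with integral $1$. Take $f_\pm(x,y)=(1,\pm a(x))$ and
$$I=\{-2\}\times[-1,1],\qquad G=[2,3]\times\{\tfrac12\le|y|\le3\},\qquad S=[-4,4]^2.$$
This problem is strictly winnable. Suppose properties 1 and 2 of Theorem 1 held with $\tau=1$. A partition of unity gives a smooth convex combination of the modes that decreases $V$ on $W\setminus\Gamma$, so its flow keeps $W$ invariant until it reaches $G$.

By property 2, $W$ then contains $\{0\}\times[-1,1]$. The flow carries this segment to a connected subset of $\{x=1\}$ that meets both $y\ge0$ and $y\le0$. Hence $(1,0)\in W$, although $G$ is unreachable from that point. So Theorem 1 fails for smooth plants.

## VI. Conclusion

For analytic plants, the incompleteness of the method of [1] on strictly winnable problems comes from its certificate. Its switching rule, with one polynomial and the current mode as its only memory, meets every continuous deadline above the minimum time from the initial conditions of Definition 2. Degree bounds for natural classes of plants, and the case of disturbances of prescribed size, remain open here.

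## References

[1] H. Ravanbakhsh and S. Sankaranarayanan, "Counterexample guided synthesis of switched controllers for reach-while-stay properties," arXiv:1505.01180, 2015.

[2] H. Ravanbakhsh and S. Sankaranarayanan, "A class of control certificates to ensure reach-while-stay for switched systems," arXiv:1711.10639, 2017.

[3] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Anal.*, vol. 7, 1983.

[4] F. H. Clarke, Yu. S. Ledyaev and R. J. Stern, "Asymptotic stability and smooth Lyapunov functions," *J. Differential Equations*, vol. 149, 1998.

[5] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215, 2021.

[6] Y. Meng, Y. Li, M. Fitzsimmons and J. Liu, "Smooth converse Lyapunov-barrier theorems for asymptotic stability with safety constraints and reach-avoid-stay specifications," arXiv:2009.04432, 2020.

[7] L. Rifford, "Stratified semiconcave control-Lyapunov functions and the stabilization problem," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 22, 2005.

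[8] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Automat. Control*, vol. 42, 1997.

[9] F. Ancona and A. Bressan, "Patchy vector fields and asymptotic stabilization," *ESAIM Control Optim. Calc. Var.*, vol. 4, 1999.

[10] R. Goebel, C. Prieur and A. R. Teel, "Smooth patchy control Lyapunov functions," *Automatica*, vol. 45, 2009.

[11] F. Ancona and A. Bressan, "Nearly time optimal stabilizing patchy feedbacks," arXiv:math/0512531, 2005.

[12] R. R. Burridge, A. A. Rizzi and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robotics Res.*, vol. 18, 1999.

[13] R. Montgomery and R. G. Sanfelice, work on Morse theory and two-mode hybrid stabilization on compact manifolds (cited from memory).

[14] T. Nagano, "Linear differential systems with singularities and an application to transitive Lie algebras," *J. Math. Soc. Japan*, vol. 18, 1966.

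## Appendix: Proofs

### A. Two Tools

**Lemma 1.** *Let $X$ be a smooth vector field, and let $O,Y$ be open sets.*

*(a) If an arc of $X$ of duration $T\ge0$ leads from $x$ into $Y$ inside $O$, there is $v\in C_c^\infty(O)$ with $0\le v\le1$, $v(x)\ge e^{-T}$, and $Xv\ge v$ outside $Y$.*

*(b) If such an arc starts at every point of a compact set $A$, there is a smooth $B$, equal to $1$ outside a compact subset of $O$, with $B<0$ on $A$ and $XB\le-1$ on $\{B\le0\}\setminus Y$.*

*Proof.* (a) If $x\in Y$, take a bump function supported in $O\cap Y$. Otherwise stop the arc at its first visit to its endpoint. This makes it embedded and does not increase $T$.

The arc then has a flow box $Z\times(-h,T+h)$ in $O$, with $X=\partial_t$, $x=(0,0)$, $h<T$ and $Z\times[T-h,T+h)\subset Y$. Put
$$v=\zeta(z)\,\xi(t)\,e^{t-T}.$$
Here $\zeta\in C_c^\infty(Z)$ and $\xi\in C_c^\infty((-h,T))$ take values in $[0,1]$, $\zeta(0)=1$, and $\xi$ is nondecreasing for $t\le0$ and equal to $1$ on $[0,T-h]$.

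(b) A positive linear combination $v$ of finitely many functions from (a) exceeds $1$ on $A$. Take $B=1-v$. ∎

The next lemma is a standard case of parametric transversality.

**Lemma 2.** *Let $D\subset\mathbb R^k$ be open, with $k\ge0$, and let $\mathcal P$ be a finite-dimensional vector space. Let $\Phi:D\times\mathcal P\to\mathbb R^{k+1}$ be smooth, with each $\Phi(z,\cdot)$ affine and onto. For almost every $p\in\mathcal P$, the map $\Phi(\cdot,p)$ has no zero.*

*Proof.* The set $\Phi^{-1}(0)$ is a manifold of dimension $\dim\mathcal P-1$. Its projection to $\mathcal P$ has measure zero. ∎

In Sections B–E we assume the hypotheses of Theorem 1. Let $E$ be the finite set of points $x$ such that $x\in I_q$ and $f_q(x)=0$ for some $q$.

### B. A Nonsmooth Time Function

For $\nu\in(0,1)$, the *mixed modes* are the fields $g_{qp}=(1-\nu)f_q+\nu f_p$, with $q,p\in Q$. They include the modes.

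**Lemma 3.** *There are $\nu\in(0,1)$, smooth functions $U_1,\dots,U_m$ and modes $q_1,\dots,q_m$ such that, with $U=\min_iU_i$ and $\Sigma=\bigcup_{i\ne j}\{U_i=U_j\}$:*

- *(U1) $U>0$ on $S$, $U>\beta$ on $\partial S$, and $U<\Theta$ on $I$.*
- *(U2) $g_{q_ip}U_i<-1$ on $A_i=\{x\in S\setminus\Gamma:U_i(x)=U(x)\le\beta\}$, for all $i$ and $p$.*
- *(U3) $E\cap\Sigma=\emptyset$, and every nonconstant trajectory of a mixed mode meets $\Sigma$ at isolated times.*

*Proof.* Consider finite families of pairs $(u_i,q_i)$ with $u_i\in C_c^\infty(\Omega)$ and $0\le u_i<1$, and put $u=\max_i u_i$. Call a family *valid* if $f_{q_i}u_i\ge u_i$ at every point outside $\Gamma$ where $u_i=u$. A union of two valid families is valid.

Suppose a trajectory as in Definition 1 starts at $x$ and has duration $T$, and let $0<a<1$. We claim that some valid family has $u(x)>ae^{-T}$. We use induction on the number of arcs. With no arcs, take a bump function in $\Gamma$.

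Otherwise, let the first arc have mode $q$, duration $t$ and endpoint $y$. Take a valid family and a number $a'$ with $u(y)>a'>ae^{-(T-t)}$. Apply Lemma 1(a) with $O=\Omega$ and $Y=\{u>a'\}$, and add the pair $(a'v,q)$. The new function is not maximal anywhere in $Y$, so the family remains valid. Also $a'v(x)>ae^{-T}$. This proves the claim.

By compactness of $I$ and continuity of $\Theta$, some valid family has $u>e^{-\Theta}$ on $I$. For small $\theta>0$, take a smooth strictly decreasing $\omega:\mathbb R\to\mathbb R$ with $\omega(s)=-(1+\theta)\log s$ for $s\ge e^{-\beta}$. The functions $U_i=\omega(u_i)$ satisfy (U1), and $f_{q_i}U_i\le-1-\theta$ on $A_i$. Fix $\nu$ small enough that (U2) holds.

Condition (U2) says that at each point of the compact set $S\setminus\Gamma$, we have $U_i>U$, or $U_i>\beta$, or $g_{q_ip}U_i<-1$. Thus (U1) and (U2) survive $C^1$-small perturbations on $S$.

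Add to each $U_i$ a polynomial of degree at most $n$. Let $g$ be a mixed mode with $g(x)\ne0$, and let $i\neq j$. The $n+1$ numbers
$$g^k(U_i-U_j)(x),\qquad 0\le k\le n,$$
depend affinely and surjectively on the added polynomials. To see surjectivity, use the powers of an affine function $\ell$ with $\ell(x)=0\ne g\ell(x)$.

By Lemma 2, for almost every perturbation these numbers never vanish together. The zeros of $U_i-U_j$ along a nonconstant trajectory of $g$ then have finite order and are isolated. Almost every perturbation also gives $E\cap\Sigma=\emptyset$. Choose a small one. ∎

By (U1) and compactness, we can fix $\lambda>1$, $\eta>0$ and $0<\tau_0\le\tau/2$ with the following property. Whenever $y$ is reachable from $x\in I$ within time $2\tau_0$,
$$y\in\Omega\qquad\text{and}\qquad 2\tau_0+\lambda\big(\lambda U(y)+\eta\big)<\Theta(x)\le\beta.\tag{4}$$

An index $i$ is *active* at $x$ if $U_i(x)=U(x)$. A vector $w$ is *fast* at $x\in\Omega$ if $x\in\Gamma$, or if $\nabla U_i(x)\cdot w<-1$ for **all** active $i$. The fast pairs $(x,w)$ form an open set, and the fast vectors at a point form a convex set.

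A *fast arc* is a nonconstant arc of a mixed mode that lies in $\Omega$ and has fast velocity everywhere, including at its endpoints.

**Lemma 4.** *From every $z\in\Omega\setminus\Sigma$ with $U(z)<\beta$, a finite, possibly empty, concatenation of embedded fast arcs leads into $\Gamma$.*

*Proof.* The sets $A_i$ are compact subsets of $\Omega$. Choose $\mu>0$ with $f_{q_i}U_i\le-1-\mu$ on $A_i$ for all $i$. Choose $h>0$ such that the arcs of $f_{q_i}$ of duration $h$ from $A_i$ lie in $\Omega$, and each $f_{q_i}U_j$ varies by less than $\mu/2$ along them.

Suppose $z\notin\Gamma$. Let $i$ be the only active index at $z$, and follow $f_{q_i}$ from $z$. The velocity is fast at time $0$.

If $j$ is active at a time $t\in(0,h]$, then $U_j-U_i$ is nonnegative at time $0$ and nonpositive at time $t$. At some intermediate time, therefore,
$$f_{q_i}U_j\le f_{q_i}U_i<-1-\mu/2.$$
Hence $f_{q_i}U_j<-1$ at time $t$, and the arc is fast. It is embedded because $U_i$ strictly decreases along it.

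By (U3), we can stop outside $\Sigma$ at a time in $[h/2,h]$. The value of $U$ has then dropped by at least $h/2$. Repeat. Since $U>0$ on $S$, some endpoint lies in $\Gamma$. ∎

### C. Funnels

A *feedback* is a field $F=\sum_q\mu_qf_q$ with smooth weights $\mu_q\ge0$ of sum $1$. Let $O_F$ be the open set of points of $\Omega$ at which $F$ is fast. It contains $\Gamma$.

A *funnel* is a pair $(B,F)$ of a smooth function and a feedback such that, with $W_B=\{x\in S:B(x)\le0\}$,
$$W_B\subset O_F\qquad\text{and}\qquad FB<0\ \text{ on }W_B\setminus\Gamma.$$
In particular, $B>0$ on $\partial S$. By compactness, a funnel remains one under $C^1$-small changes of $B$ on $S$.

A compact set $A\subset\Omega$ is *certifiable* if some funnel has $B<0$ on $A$. The empty set is certifiable, with $B=1$.

**Lemma 5.** *For a funnel $(B,F)$, every trajectory of $F$ from $W_B$ reaches $\Gamma$ inside $O_F$. Conversely, if $F$ is a feedback and all its trajectories from a compact set $A$ reach $\Gamma$ inside $O_F$, then $A$ is certifiable.*

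*Proof.* As long as it has not entered $\Gamma$, a trajectory from $W_B$ remains in the compact set $W_B\setminus\Gamma\subset O_F$. There $B$ falls at a uniform rate, which cannot last forever. The converse is Lemma 1(b) with $O=O_F$ and $Y=\Gamma$. ∎

Given a funnel and a mixed mode $g$, a *tangency* is a point of $S\setminus\Gamma$ where $B=gB=0$. The tangencies form a closed set. An arc of $g$ is *bad* if it contains a tangency or starts at a zero of $B$.

**Lemma 6.** *Let $(B,F)$ be a funnel and $g$ a mixed mode. Let $O$ be the set of starting points of fast arcs of $g$ that are not bad and end in $\{B<0\}$. Then $O$ is open, and $W_B\cup C$ is certifiable for every compact $C\subset O$.*

*Proof.* Openness follows from continuous dependence on initial conditions. Define the open set
$$H=O_g\cap\big(\{B>0\}\cup\Gamma\cup\{gB<0\}\big).$$
Since $B\ne0$ on $C$, the set $C_+=C\cap\{B>0\}$ is compact.

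For $x\in C_+$, let $y$ be the first zero of $B$ on its arc. Then $gB(y)\le0$. As $y$ is not a tangency, either $y\in\Gamma$ or $gB(y)<0$. Stopping at $y$ or slightly later gives an arc in $H$ from $x$ into the open set $\Gamma\cup\{B<0\}$. The same duration works for nearby starting points. So there is a compact $D\subset H$ that contains such an arc for every $x\in C_+$.

Take $\psi\in C_c^\infty(H)$ with $0\le\psi\le1$ and $\psi=1$ on $D$. Put
$$F'=\psi g+(1-\psi)F.$$
At a point of $W_B\setminus\Gamma$ where $\psi>0$, both $g$ and $F$ are fast and decrease $B$. By convexity, $(B,F')$ is a funnel.

The trajectories of $F'$ from $C_+$ follow the chosen arcs inside $O_{F'}$ and reach $W_B\cup\Gamma$. The two parts of Lemma 5 now show that $W_B\cup C$ is certifiable. ∎

### D. Bundles of Routes

Let $P\subset\mathbb R^d$ be compact, with $d\ge0$. A *bundle* over $P$ consists of:

- mixed modes $g_1,\dots,g_N$, with $N\ge0$;
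- smooth maps $c_{i1}$ from a neighborhood of $P$ to $\mathbb R^n$, for $1\le i\le dN+1$;
- durations $T_{ij}>0$, for the same $i$ and $1\le j\le N$.

Put $c_{i,j+1}=\phi_{g_j}^{T_{ij}}\circ c_{ij}$. Let $\gamma_{ij}(s)$ be the corresponding arc from $c_{ij}(s)$ to $c_{i,j+1}(s)$. For every $s\in P$ we require:

- (B1) All arcs $\gamma_{ij}(s)$ are fast, and $c_{i,N+1}(s)\in\Gamma$.
- (B2) For $i\ne i'$, the arcs $\gamma_{ij}(s)$ and $\gamma_{i'j}(s)$ have different starting points. At any point common to them, the modes span a space of dimension at most $1$.

**Lemma 7.** *Given a bundle over $P$ and a certifiable set $A$, there is a funnel with $B<0$ on $A$ and $\min_iB(c_{i1}(s))<0$ for all $s\in P$.*

*Proof.* We prove the following by downward induction on $j$.

$(*_j)$ Some funnel has $B<0$ on $A$ and, for every $s\in P$, has $B(c_{ij}(s))<0$ for at least $d(j-1)+1$ indices $i$.

By Lemma 5, the union of $A$ and a compact subset of $\Gamma$ is certifiable. This gives $(*_{N+1})$.

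Let $(B,F)$ satisfy $(*_{j+1})$, and write $g=g_j$. This property survives small changes of $B$, because the $(dj+1)$-th smallest of the values $B(c_{i,j+1}(s))$ is continuous and negative on the compact set $P$.

*We claim that after a small perturbation of $B$, at most $d$ of the arcs $\gamma_{ij}(s)$ are bad, for every $s\in P$.*

Choose $d+1$ indices and mark $k$ of them. For an unmarked index, put $y_i=c_{ij}(s)$. For a marked index, put $y_i=\phi_g^{\theta_i}(c_{ij}(s))$. Let $D\subset\mathbb R^{d+k}$ be the open set of $(s,\theta)$ for which these points are defined and pairwise distinct, with $g\neq0$ at the marked points. Consider the $d+k+1$ equations
$$B(y_i)=0\ \text{ for the chosen }i,\qquad gB(y_i)=0\ \text{ for the marked }i.\tag{5}$$

Polynomials of degree at most $2d+1$ can take arbitrary values and gradients at $d+1$ distinct points. Indeed, one can use sums of the products $\prod_{l\ne i}\|y-y_l\|^2$ multiplied by affine functions. So Lemma 2 applies to perturbations of $B$ by such polynomials. After an arbitrarily small one, (5) has no solution in $D$, for any choice of indices and marks.

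Suppose now that $d+1$ arcs are bad for some $s\in P$. On each, select its starting point if $B$ vanishes there, and otherwise select a tangency. At a tangency on a nonconstant arc, we have
$$g\ne0,\qquad gB=0,\qquad FB<0.$$
Thus $g$ and $F$ are linearly independent there. By (B2), this point lies on none of the other arcs. The starting points are also distinct. The selected points are therefore pairwise distinct and solve (5), a contradiction. This proves the claim.

For each $s$, at least $(dj+1)-d$ of the points $c_{ij}(s)$ now lie in the open set $O$ of Lemma 6. The same indices work on a compact neighborhood of $s$ in $P$. Cover $P$ by finitely many such neighborhoods, and let $C\subset O$ be the union of their images under the corresponding maps $c_{ij}$. By Lemma 6, $W_B\cup C$ is certifiable. Since $A\subset W_B$, this gives $(*_j)$.

The statement $(*_1)$ is the lemma. ∎

Let $L(x)$ be the span at $x$ of the modes and all their iterated Lie brackets. Put
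$$R=\{x:\dim L(x)\le1\}.$$
This set is closed. Nagano's theorem [14] states that, for analytic fields, $\mathbb R^n$ is partitioned into maximal connected immersed submanifolds whose tangent space at each of their points $x$ is $L(x)$. In particular, $\dim L$ is constant along trajectories of mixed modes, so these preserve $R$. This is our only use of analyticity.

**Lemma 8.** *Let $x\in I$ and $f_q(x)\ne0$. There is a bundle with $d=n$ and $c_{i1}=\phi_q^{t_i}$, where $t_i\in[0,\tau_0]$, over a compact set $P$. If $x\notin R$, then $P$ is a neighborhood of $x$ in $I$. If $x\in R$, it is a neighborhood of $x$ in $I\cap R$.*

*Proof.* Write $z_1(t)=\phi_q^t(x)$ for $0\le t\le\tau_0$. By (4), this arc lies in $\Omega\cap\{U<\beta\}$. If it meets $\Gamma$, take $N=0$. Assume it does not.

*Case $x\in R$.* By (U3), choose $t_0\in(0,\tau_0)$ with $z_1(t_0)\notin\Sigma$. Take the concatenation of Lemma 4 from this point, with mixed modes $g_j$ and durations $T_j$, for $1\le j\le N$. Choose $nN+1$ distinct times $t_i$ close to $t_0$, and put $T_{ij}=T_j$.

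For $s$ near $x$, (B1) holds by openness. The starting points at each stage are distinct, because $f_q\neq0$ along $z_1$ and flow maps are injective. For $s\in R$, all the arcs lie in $R$. This gives (B2).

*Case $x\notin R$.* The modes span at least two dimensions at $z_1(t)$ for a nonempty open set of $t\in(0,\tau_0)$. Otherwise all modes, and hence all brackets, would be tangent to this regular curve. The curve would then lie in $R$, and so would its limit point $x$.

Choose such a time $t_0$ with $z=z_1(t_0)\notin\Sigma$, and let $l$ be the active index at $z$. By (U2), the vectors $g_{q_lp}(z)$, for $p\in Q$, are fast. They span the same space as the modes, so one of them, $g_1(z)$, is independent of $z_1'(t_0)$.

Follow $g_1$ for a short time to a point outside $\Sigma$, and continue by Lemma 4. This gives embedded fast arcs from $z$ into $\Gamma$, with mixed modes $g_1,\dots,g_N$ and durations $T_1,\dots,T_N$.

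For $t$ near $t_0$, define
$$z_{j+1}(t)=\phi_{g_j}^{\,T_j+a_j(t-t_0)}(z_j(t)).$$
We choose $a_j\in\{0,1\}$ so that $z_j'(t_0)$ is independent of $g_j(z_j(t_0))$ for every $j\le N$. This holds for $j=1$.

Suppose it holds for some $j<N$. Then $z_{j+1}'(t_0)=w+a_jg_j$, where $w=D\phi_{g_j}^{T_j}z_j'(t_0)$ is independent of $g_j$ at $z_{j+1}(t_0)$. The vectors $w$ and $w+g_j$ are independent, so at least one is independent of the nonzero vector $g_{j+1}$. Choose $a_j$ accordingly. Put $a_N=0$.

The map $(t,\theta)\mapsto\phi_{g_j}^\theta(z_j(t))$ has rank two along $\{t_0\}\times[0,T_j]$ and is injective on that segment. It is therefore injective on a neighborhood of the segment.

Choose $nN+1$ distinct times $t_i$ close to $t_0$, and put $T_{ij}=T_j+a_j(t_i-t_0)$. At $s=x$, (B1) holds, and for each $j$ the arcs $\gamma_{ij}(x)$ are pairwise disjoint. Both properties persist for $s$ near $x$. ∎

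A funnel *catches* a pair $(q,x)\in Q\times I$ if $B(\phi_q^t(x))<0$ for some $t\in[0,\tau_0]$.

**Lemma 9.** *Some funnel catches every pair $(q,x)$ with $x\in I_q$.*

*Proof.* The pairs caught by a funnel form an open subset of $Q\times I$. For any compact set of caught pairs, there is $\kappa>0$ such that all their arcs meet the certifiable set $A=\{x\in S:B\le-\kappa\}$. Applying Lemma 7 with this $A$ keeps these pairs caught. We can therefore treat finitely many bundles in succession, retaining each time a compact set of pairs already caught. We do so in three rounds.

First, catch the finitely many required pairs with $f_q(x)=0$. For these, $x\in E$. By (U3) and Lemma 4, there is a bundle with $d=0$ and one route starting at $x$. Retain a compact neighborhood of these pairs that is also caught.

Second, consider the required pairs that lie outside the interior of this neighborhood and have $x\in R$. They form a compact set on which $f_q(x)\neq0$. Finitely many bundles from Lemma 8 cover them. After treating these bundles, retain a caught compact neighborhood of all pairs handled so far.

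Third, the required pairs outside the interior of this new neighborhood form a compact set with $x\notin R$ and $f_q(x)\ne0$. Finitely many more bundles from Lemma 8 cover them. ∎

### E. Proof of Theorem 1

Let $(B,F)$ be the funnel of Lemma 9.

*Step 1: smoothing the time function.* For large $\ell$, put
$$J=-\frac{\lambda}{\ell}\log\sum_ie^{-\ell U_i}.$$
Then $0<J\le\lambda U$ on $S$.

Since $F$ is fast on the compact set $W_B\setminus\Gamma$, there is $\mu>0$ such that $FU_i\le-1-\mu$ there whenever $U_i\le U+\mu$. The number $FJ/\lambda$ is a weighted average of the $FU_i$, in which every other index has weight at most $e^{-\ell\mu}$. Thus, for large $\ell$,
$$FJ<-\lambda\quad\text{on }W_B\setminus\Gamma.$$

*Step 2: constants.* By compactness, we can choose $c>0$ and then a small $\kappa>0$ such that:

- (K1) $FB\le-4c$ on $\{x\in S\setminus\Gamma:B\le\kappa\}$.
- (K2) For $x\in I_q$, the trajectory of $f_q$ from $x$ reaches $\{B\le-\kappa\}$ by time $\tau_0$.
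- (K3) $2\kappa/c\le\tau_0$, and for each mode $p$, the function $f_pB$ changes by at most $c$ along any arc of $f_p$ in $S$ of duration at most $2\kappa/c$.

Choose $\Lambda>\max(2\beta,\max_SJ)$ with $(1-\beta/\Lambda)\lambda>1$.

*Step 3: the polynomial.* For $k>0$, define
$$\sigma=\frac1{1+e^{-kB}},\qquad V=(1-\sigma)J+\sigma\Lambda .$$
For every vector field $X$,
$$XV=(1-\sigma)\big[XJ+k\sigma(\Lambda-J)\,XB\big].\tag{6}$$

Clearly $V>0$ on $S$. At a point of $S$ with $V\le\beta$, we have $\sigma<\beta/\Lambda<1/2$, and hence $B<0$. Such a point is not on $\partial S$. If it is outside $\Gamma$, then (6) gives
$$FV<-(1-\beta/\Lambda)\lambda<-1.$$
Since $F$ is a convex combination of the modes, property 1 holds.

For large $k$, the following also hold on $S$:

- (P1) If $B\ge\kappa$, then $\dot V_p>-1$ for every mode $p$.
- (P2) If $B\le-\kappa$, then $V<J+\eta$.
- (P3) If $x\notin\Gamma$, $|B|\le\kappa$ and $f_pB\ge-2c$, then $V<J+\eta$ or $\dot V_p>FV$.

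For (P1), equation (6) gives $|\dot V_p|=O(ke^{-k\kappa})$. For (P2), we have $V-J\le\Lambda e^{-k\kappa}$. For (P3), suppose $V\ge J+\eta$, which means $\sigma(\Lambda-J)\ge\eta$. Then (6) and (K1) give
$$\dot V_p-FV\ \ge\ (1-\sigma)\Big(2ck\eta-\max_S|(f_p-F)J|\Big)>0.$$

Fix such a $k$. Property 1 and (P1)–(P3) are finitely many disjunctions of strict inequalities in $V$ and $\nabla V$, imposed on compact sets that do not depend on $V$. By the $C^1$ Weierstrass theorem, a polynomial satisfies all of them. From now on, $V$ denotes this polynomial.

Property 2 follows from (K2), (P2) and (4), since $J+\eta\le\lambda U+\eta<\beta$ along the arcs in question.

*Step 4: the initial part of a trace.* Consider a trace of (2) from $(q,x)$ with $x\in I_q$. By (4), it cannot leave $\Omega$ during $[0,2\tau_0]$. We claim that by time $2\tau_0$ it meets $G$ or $\{V<J+\eta\}$.

Suppose not. By (P2), $B>-\kappa$ throughout $[0,2\tau_0]$. By (K2), the trace must then switch at some time $t_1\le\tau_0$.

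At any switch in $[0,2\tau_0]$, the new mode $p$ has $\dot V_p\le-1$, so (P1) gives $B<\kappa$. The new mode is steepest, so $\dot V_p\le FV$. By (P3), it has $f_pB<-2c$.

At each time in $[t_1,t_1+2\kappa/c]$, the current mode was entered at most $2\kappa/c$ earlier. By (K3), $B$ falls at rate at least $c$ throughout this interval. It starts below $\kappa$, so it ends below $-\kappa$. This contradiction proves the claim.

*Step 5: reaching the goal.* If the trace meets $G$ by time $2\tau_0$, then (4) shows that it meets the deadline. Otherwise, by that time it visits a state $y$ with
$$V(y)<\lambda U(y)+\eta<\beta.$$

On $W\setminus G$, a mode with $\dot V_p<-1$ is always available. So rule (2) makes $V$ fall at rate at least $1/\lambda$ there. The trace therefore stays in $W\subset\Omega$ until it reaches $G$. Since $V>0$ on $S$, this takes at most $\lambda V(y)$ further time. By (4), the total time is less than $\Theta(x)$.

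The dwell time bound was shown in Section III-A. ∎

### F. Proof of Theorem 2

*Part 1.* The first constraint in (3) gives $W\subset\Omega$. The second gives $\min_q\dot V_q<0$ on the compact set $W\setminus\Gamma$, so the scaling exists.

Outside $W$, the controller keeps its initial mode $q$. By the constraints on $B_q$, the trace remains in $\{x\in S:B_q\le0\}\subset\Omega$ until it meets $W$, and $B_q$ falls at a uniform rate during that time. The trace therefore meets $W$ or $G$. Once it is in $W$, the function $V$ falls at rate at least $1/\lambda$ until $G$ is reached, and the trace stays in $W$. The bound of Section III-A gives the dwell time.

*Part 2.* Take the polynomial of Theorem 1 for a constant deadline, and subtract $\beta$. The resulting $V$ is positive on $\partial S$ and satisfies the second constraint.

By property 2 of Theorem 1, Lemma 1(b) applies with $X=f_q$, $O=\Omega$, $Y=\{V<0\}$ and $A=I_q$. It gives smooth functions $B_q$ that satisfy the remaining constraints. Since these are strict, polynomial $C^1$ approximations satisfy them too.

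The constraints are invariant under positive scaling, so we may scale this solution into the coefficient box. By compactness, it satisfies every clause with a uniform positive margin. For large $k$, it belongs to the template and is never discarded. Every run terminates, and such a run cannot terminate by exhausting the candidates. Hence it returns a solution. ∎
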